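# Small duality gaps as certificates of efficiency via a general scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the vector duals of Boţ and Grad, a vanishing scalarized duality gap forces efficiency. We ask for which closed convex pointed cones in a Banach space some convex scalarization makes a small gap force near-efficiency, uniformly over all problems with values in the cone and all objective values in the unit ball. We characterize these cones by a finite tree condition. In a superreflexive space, a continuous scalarization of this kind exists if and only if linear ones work locally with uniform constants, and if and only if some equivalent uniformly convex norm is increasing on the cone. For generating cones this reduces to a condition on order intervals. A quantitative form of this local-to-global principle characterizes superreflexivity. In Hilbert space we construct a cone for which only discontinuous scalarizations work, and a cone with an increasing uniformly convex norm but none of power type.

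**Keywords.** vector duality, cone-monotone functions, uniformly monotone norms, superreflexivity

## 1 Introduction and preliminaries

Boţ and Grad [3] construct three vector duals from convex cone-monotone scalarization functions. By weak duality, a primal point is efficient when its scalarized value equals that of a dual feasible point. In computations the two values are only close, and one would like to conclude that no feasible point improves much on the given one. Linear scalarization permits this uniformly only for cones with a bounded base, which excludes the positive cones of $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$. The Hilbert norm scalarization of [3, Remark 5] does permit it, because $K\subseteq K^*$ gives $\|u\|^2-\|u-k\|^2\ge\|k\|^2$ whenever $k,u-k\in K$. This suggests the following question.

*For which ordered Banach spaces can the scalarization be chosen so that a small duality gap certifies near-efficiency?*

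We treat problems that are bounded below, as in [3, Subsection 3.3]. Theorem 2 answers the question in every Banach space. Our main result, Theorem 4, shows that in superreflexive spaces locally valid linear scalarizations can be glued into one uniformly convex norm, although no compatibility between them is assumed. Theorem 5 shows that gluing with control of the moduli is possible only in superreflexive spaces. Section 4 gives a criterion for generating cones in Hilbert spaces, and examples.

The property needed of the scalarization is uniform monotonicity, which for lattice norms goes back to Birkhoff [2] and was applied to best approximation in [12]. A Banach lattice has an equivalent uniformly monotone lattice norm if and only if it has finite cotype [14], and superreflexive lattices have uniformly convex lattice norms of power type (see [7]). These results use the lattice operations. For general cones, the closest work known to us concerns uniformly positive functionals [11], strongly increasing norms [9] and stability of scalarized problems [15]. We know of no earlier characterization of the general cones admitting uniformly monotone or uniformly convex monotone norms. Our results can be read as an ordered version of Enflo's theorem [6], for which Pisier's power type refinement [16] fails.

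Several techniques are borrowed from renorming theory. Adding up distances to derived sets is Lancien's method [13]. For suprema of perturbed functions see [4], and for treating one scale at a time see [8]. The sampling in Theorem 4 is Maurey's empirical method.

Let $V$ be a real Banach space with closed unit ball $B$, and let $B^*$ be that of $V^*$. Let $K\ne\{0\}$ be a closed convex pointed cone in $V$, with dual cone $K^*$. We write $u\leqq w$ for $w-u\in K$, and $[0,u]=K\cap(u-K)$. A function $s$ is *increasing* on a set if $u\leqq w$ implies $s(u)\le s(w)$ there, and *strongly increasing* if the inequality is strict for $u\neq w$. Throughout, $\varepsilon\in(0,1]$.

The cone is *normal* if there is $N\ge1$ with $\|k\|\le N\|u\|$ for all $k\in[0,u]$. If it is not normal, there are sequences with
$$k_j\in[0,u_j],\qquad \|k_j\|=1,\qquad \|u_j\|\le2^{-j}\qquad(j\ge1).\tag{1}$$
The cone is *generating* if $K-K=V$. The function $q(w)=\inf\{\|y\|:y\geqq w\}$ is sublinear and increasing on $V$, and $0\le q\le\|\cdot\|$. For a normal cone, $q\ge\|\cdot\|/N$ on $K$. We use the following classical results.

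- **Krein–Šmulian** (see [1]). If $K$ is generating, there is $M$ such that every $w\in V$ satisfies $w\leqq z$ for some $z\in K$ with $\|z\|\le M\|w\|$.
- **Enflo** [6]. $V$ is superreflexive if and only if it has an equivalent uniformly convex norm. Put $\Delta(y,y')=\frac12\|y\|^2+\frac12\|y'\|^2-\|\frac{y+y'}2\|^2$. For a uniformly convex norm,
$$\omega(t):=\inf\{\Delta(y,y'):y,y'\in B,\ \|y-y'\|\ge t\}>0\qquad(0<t\le2).$$
- **Nontrivial type** (see [16, 17]). If $V$ is superreflexive, there are $C_0>0$ and $\beta<1$ such that $\mathbb E\|\xi_1+\dots+\xi_n\|\le C_0n^\beta$ for all independent, finitely valued, mean zero random vectors $\xi_l$ in $B$.
- **James** [10] (see also [17]). If $V$ is not superreflexive, then for each $n$ there are $x_1,\dots,x_n\in B$ and $f_1,\dots,f_n\in B^*$ with $\langle f_i,x_j\rangle=1/2$ for $i\le j$ and $\langle f_i,x_j\rangle=0$ for $i>j$.
- **Dvoretzky** [5]. Every infinite dimensional Banach space contains, for each finite set $T$, vectors $(e_I)_{I\in T}$ with $\frac12\|y\|_2\le\|\sum y_Ie_I\|\le\|y\|_2$ for all $y\in\mathbb R^T$.

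## 2 Certifying efficiency via a general scalarization

Let $X$ be a locally convex space and $F:X\to V\cup\{\infty_K\}$ a proper vector function. We consider
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x),\qquad\text{where } F(\operatorname{dom}F)\subseteq K.$$
Any problem that is bounded below takes this form after a translation. Let $\mathcal S$ be the set of proper convex functions $s:V\to\overline{\mathbb R}$ that are finite and strongly increasing on $K$, with $s(\infty_K)=+\infty$.

The dual $(DVG_3^{\mathcal S})$ of [3] maximizes $v$ over
$$\mathcal B_3=\Big\{(s,v)\in\mathcal S\times V:\ s(v)\le\inf_{x\in X}s(F(x))\Big\}.$$
The duals $(DVG_1^{\mathcal S})$ and $(DVG_2^{\mathcal S})$ replace the infimum by lower bounds obtained from conjugate functions. Their feasible points therefore yield elements of $\mathcal B_3$, and the following property serves all three duals.

**Definition 1.** A function $s\in\mathcal S$ is *certifying* if for every $\varepsilon$ there is $\delta>0$ such that, for every problem $(PVG)$, every $x$ with $F(x)\in B$ and every $(s,v)\in\mathcal B_3$,
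$$s(F(x))-s(v)<\delta\quad\Longrightarrow\quad\|F(x)-F(z)\|<\varepsilon\ \text{ for all $z$ with }F(z)\leqq F(x).$$

For $s$ finite and increasing on $K$, put
$$m_s(\varepsilon)=\inf\{s(u)-s(u-k):u\in K\cap B,\ k\in[0,u],\ \|k\|\ge\varepsilon\}.$$

**Theorem 1.** *A function $s\in\mathcal S$ is certifying if and only if $m_s(\varepsilon)>0$ for all $\varepsilon$. In this case $m_s(\varepsilon)$ is the largest possible $\delta$ in Definition 1.*

**Proof.** If $F(z)\leqq F(x)\in B$ and $\|F(x)-F(z)\|\ge\varepsilon$, then
$$s(F(x))-s(v)\ge s(F(x))-s(F(z))\ge m_s(\varepsilon).$$
Conversely, given $k\in[0,u]$, let $F(t)=u-tk$ for $t\in[0,1]$ and $F(t)=\infty_K$ for other real $t$. Then $(s,u-k)\in\mathcal B_3$, the gap at $t=0$ is $s(u)-s(u-k)$, and $F(0)-F(1)=k$. $\square$

*Remark 1.* The test problems above are $K$-convex, so restricting Definition 1 to convex problems changes nothing. A certifying norm $\gamma$ also works at all scales and for all reference points $a\in-K$. If $\|F(x)-a\|\le R$, a gap below $R\,m_\gamma(\varepsilon)$ for $\gamma(\cdot-a)$ limits all improvements to $R\varepsilon$.

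The next lemma lets us work with one $\varepsilon$ at a time.

**Lemma 1.** *Let $K$ be normal and $C\in\{K,V\}$. Suppose that for each $\varepsilon$ there is a convex increasing $\phi_\varepsilon:C\to\mathbb R$ with $0\le\phi_\varepsilon\le\|\cdot\|$ and $m_{\phi_\varepsilon}(\varepsilon)>0$. Then a certifying sublinear function exists. If $C=V$ or $K$ is generating, it can be taken to be an equivalent norm.*

**Proof.** Put $\psi=Nq+\sum_{j\ge1}2^{-j}\phi_{1/j}$ on $C$. Then $m_\psi>0$, $0\le\psi\le(N+1)\|\cdot\|$ on $C$, and $\psi\ge\|\cdot\|$ on $K$. The function
$$p(w)=\inf\{t>0:\psi(w/t)\le1\}$$
is sublinear and increasing on $C$, and satisfies the same bounds as $\psi$.

Let $k\in[0,u]$, $p(u)=1$ and $\|k\|\ge\varepsilon$. Then $\psi(u)=1$ and $u\in B$. Hence $w=u-k$ satisfies $\|w\|\le\psi(w)\le1-m_\psi(\varepsilon)$. With $\tau=m_\psi(\varepsilon)/(2N+2)$, convexity gives
$$\psi((1+\tau)w)\le(1-\tau)\psi(w)+\tau\psi(2w)\le1,$$
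so $p(u)-p(w)\ge\tau/2$. If we assume $u\in B$ instead of $p(u)=1$, then $\varepsilon\le p(u)\le N+1$, and scaling shows $m_p(\varepsilon)>0$. By homogeneity $p$ is strongly increasing on $K$. Extended by $+\infty$ outside $C$, it is certifying.

If $C=K$ is generating, extend $p$ instead by $\inf\{p(y):y\in K,\ y\geqq w\}$. This extension is sublinear, increasing and bounded by a multiple of the norm. Once such a $p$ is defined on $V$, the formula $\max\{p(w),p(-w),\|w\|\}$ defines an equivalent norm that agrees with $p$ on $K$. $\square$

**Definition 2.** An *ascending $\varepsilon$-bush of height $0$* is a point of $K$, called its root. One *of height $n+1$* consists of a root $w\in K$ and finitely many ascending $\varepsilon$-bushes of height $n$, with roots $u_i$, such that
$$w\leqq\sum_it_i(u_i-k_i)$$
for some convex weights $t_i$ and some $k_i\in[0,u_i]$ with $\|k_i\|\ge\varepsilon$. A bush lies in a set if all its nodes do.

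Suppose that $s$ is finite, convex and increasing on $K$, and that such a bush of height $n$ lies in $rB$, where $r\le1$. Each step gives $s(w)\le\max_is(u_i)-m_s(\varepsilon)$, so
$$n\,m_s(\varepsilon)\le\sup_{K\cap rB}s-s(0).\tag{2}$$

**Theorem 2.** *A certifying function exists if and only if, for each $\varepsilon$, the ascending $\varepsilon$-bushes in $B$ have bounded height. If this holds and $K$ is generating, some equivalent norm is certifying.*

**Proof.** Let $s$ be certifying. It is bounded on $K\cap rB$ for some $r\in(0,1]$. Otherwise there would be $y_j\in K$ with $\|y_j\|\le2^{-j}$ and $s(y_j)\ge j$, forcing $s(\sum y_j)=+\infty$. Multiplying a bush by $r$ and applying (2) with $r\varepsilon$ bounds its height.

Conversely, assume that the heights are bounded. Then $K$ is normal, since the partial sums of the $u_j$ in (1) would form ascending $1$-bushes of every height in $B$.

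Fix $\varepsilon$, and let $D_n(r)$ be the set of roots of ascending $\varepsilon$-bushes of height $n$ in $rB$. It has three properties.

- It is convex, because the families of successors of two roots can be merged.
- If $w\in D_n(r)$, then $[0,w]\cap rB\subseteq D_n(r)$.
- If $z\in K$, then $D_n(r)+z\subseteq D_n(r+\|z\|)$, because $z$ can be added to every node.

By scaling, there is $h\ge1$ with $D_h(N+1)=\emptyset$. Put $r_n=N+n/h$ and $J=\{n:0\le n<h,\ D_n(r_n)\ne\emptyset\}$. For $n\in J$ and $w\in K$, define
$$\rho_n(w)=\inf\{\|z\|:z\in K,\ w\in D_n(r_n)+z-K\}.$$
This function is convex and increasing. Since $0\in D_n(r_n)$, we have $0\le\rho_n\le\|\cdot\|$.

Let $u\in K\cap B$, $k\in[0,u]$ and $\|k\|\ge\varepsilon$. If $n\in J$ and $\rho_n(u)<1/h$, the last two properties give $u\in D_n(r_{n+1})$. As $\|u-k\|\le N$, it follows that $u-k\in D_{n+1}(r_{n+1})$. Thus $n+1\in J$ and $\rho_{n+1}(u-k)=0$.

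Since $\rho_0(u)=0$ and $h\notin J$, we reach an $n\in J$ with $\rho_n(u)\ge1/h$ and $\rho_n(u-k)=0$. Therefore $\phi_\varepsilon=h^{-1}\sum_{n\in J}\rho_n$ satisfies $m_{\phi_\varepsilon}(\varepsilon)\ge h^{-2}$, and Lemma 1 applies. $\square$

## 3 Certifying efficiency via linear and norm scalarizations

### 3.1 Linear scalarization

A functional $v^*\in K^*$ is certifying exactly when $\langle v^*,\cdot\rangle\ge c\|\cdot\|$ on $K$ for some $c>0$. This means that it defines a bounded base of $K$. We now allow the functional to depend on the objective value under examination.

**Definition 3.** The *local modulus* $\lambda_K(\varepsilon)$ is the supremum of the $\delta\in(0,1]$ with the following property: for each $u\in K\cap B$ there is $v_u^*\in K^*\cap B^*$ such that
$$\langle v_u^*,k\rangle\ge\delta\quad\text{whenever }k\in[0,u'],\ \|u'-u\|<\delta,\ \|k\|\ge\varepsilon.\tag{3}$$
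Here $\sup\emptyset=0$. The *global modulus* $g_K(\varepsilon)$ is the supremum of $m_\phi(\varepsilon)$ over all convex, increasing, $1$-Lipschitz functions $\phi:V\to\mathbb R$.

Thus (3) says that $v_u^*$ certifies to accuracy $\varepsilon$ at all objective values near $u$. If $\lambda_K(1)>0$, taking $u=0$ shows that $K$ is normal with $N=1/\lambda_K(1)$. Indeed, $k\in[0,u']$ and $\|u'\|<\delta$ imply $\langle v_0^*,k\rangle<\delta$, hence $\|k\|<1$.

*Remark 2.* Suppose that $\|\cdot\|\le|\cdot|\le c\|\cdot\|$, and mark the moduli for $|\cdot|$ by primes. Then $\lambda'_K(\varepsilon)\ge\lambda_K(\varepsilon/c)$. Passing from $\phi$ to $\phi(\cdot/c)$ gives $g_K(\varepsilon)\ge g'_K(\varepsilon/c)$. Similar scalings show that all conditions in Theorem 4 below are invariant under equivalent renorming.

**Theorem 3.** *If the norm of $V$ is uniformly convex and $0<\delta<\lambda_K(\varepsilon/2)$, then $g_K(\varepsilon)\ge\delta\,\omega(\delta)/4$. The bound is achieved by a nonnegative function vanishing at $0$.*

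**Proof.** For $y\in K\cap B$, choose $v_y^*$ as in (3) for $\varepsilon/2$ and $\delta$. Put $\tau=\omega(\delta)/2\le1/2$ and
$$P=\{(y,w^*)\in(K\cap B)\times K^*:\ \|w^*\|\le\|y\|,\ \langle w^*,y\rangle=\|y\|^2\}.$$
Define
$$\phi(w)=\sup_{(y,w^*)\in P}\Big\{\langle w^*+\tau v_y^*,w\rangle-\tfrac12\|y\|^2\Big\}.$$
This function is convex, increasing and $2$-Lipschitz on $V$, and $\phi(0)=0$.

Let $u\in K\cap B$, $k\in[0,u]$ and $\|k\|\ge\varepsilon$. Put $w=u-k/2$. By reflexivity there is $\bar y\geqq w$ with $\|\bar y\|=q(w)\le1$. The Hahn–Banach theorem gives a linear $w_0^*\le q$ with $\langle w_0^*,w\rangle=q(w)$, and necessarily $w_0^*\in K^*\cap B^*$. Then $(\bar y,q(w)w_0^*)\in P$, so $\phi(w)\ge\frac12\|\bar y\|^2$.

Let $0<\eta\le\tau$, and choose $(y,w^*)\in P$ whose value at $w$ exceeds $\phi(w)-\eta$. Since $\langle v_y^*,w\rangle\le\langle v_y^*,u\rangle\le1$, we get
$$\langle w^*,\bar y\rangle\ge\langle w^*,w\rangle>\tfrac12\|y\|^2+\tfrac12\|\bar y\|^2-2\tau.$$
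On the other hand,
$$\Big\|\frac{y+\bar y}2\Big\|^2\ge\|y\|\,\|y+\bar y\|-\|y\|^2\ge\langle w^*,\bar y\rangle.$$
Hence $\Delta(y,\bar y)<\omega(\delta)$, which forces $\|y-\bar y\|<\delta$.

Now $k/2\in[0,w]\subseteq[0,\bar y]$, so (3) gives $\langle v_y^*,k/2\rangle\ge\delta$. Evaluating the same affine function at $u=w+k/2$ yields
$$\phi(u)\ge\phi(w)-\eta+\tau\delta\ge\phi(u-k)-\eta+\tau\delta.$$
Let $\eta\to0$. The function $\frac12\max\{\phi,0\}$ has the required properties. $\square$

### 3.2 Norm scalarization

**Theorem 4.** *Let $V$ be superreflexive. The following statements are equivalent.*

(i) *Some certifying function is continuous at a point of $K$.*

(ii) *$\lambda_K(\varepsilon)>0$ for every $\varepsilon$.*

(iii) *Some equivalent norm is certifying.*

(iv) *Some equivalent uniformly convex norm is increasing on $K$.*

*If $K$ is generating, they are also equivalent to each of the following.*

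(v) *A certifying function exists.*

(vi) *For every $\varepsilon$ there is $\alpha>0$ such that, for all $u\in K\cap B$, every convex combination of elements of $[0,u]$ of norm at least $\varepsilon$ has norm at least $\alpha$.*

Condition (vi) says that $0$ is a denting point of the order intervals, uniformly in $u$.

**Proof.** By Remark 2, we may assume that $\|\cdot\|$ is uniformly convex.

(i) ⇒ (ii). Let $s$ be certifying and continuous at $w_0\in K$. By convexity it is continuous at $tw_0$ for $0<t\le1$, so we may assume $\|w_0\|\le1/2$. Choose $0<r\le1/4$ and $L>0$ such that $s$ is $L$-Lipschitz on $w_0+3rB$.

Given $u\in K\cap B$, put $w=w_0+ru$. As $w$ minimizes $s$ on $w+K$, the subdifferential sum rule gives $v^*\in\partial s(w)\cap K^*$, and $\|v^*\|\le L$. Let $k\in[0,u']$, $\|k\|\ge\varepsilon$ and $\|u'-u\|<\delta\le1$. Then $w'=w_0+ru'\in K\cap B$, and
$$r\langle v^*,k\rangle\ge s(w)-s(w'-rk)-Lr\delta\ge m_s(r\varepsilon)-2Lr\delta.$$
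Thus $v^*/L$ satisfies (3) with $\delta=\min\{1,m_s(r\varepsilon)/(3Lr)\}$.

(ii) ⇒ (iii). The cone is normal, so Theorem 3 and Lemma 1 apply.

(iii) ⇒ (iv). Let $\gamma$ be a certifying equivalent norm. For $\kappa\in(0,1)$, put
$$\eta=\min\{1,m_\gamma(\kappa/2)^2\},\qquad f=\gamma^2+\eta\|\cdot\|^2,\qquad f_0=\gamma^2+\eta(1-\kappa)\|\cdot\|^2.$$
We claim that $f(y)\ge f_0(w)$ whenever $0\leqq w\leqq y$. By homogeneity, assume $\|w\|=1$. The claim is clear if $\|y\|^2\ge1-\kappa$. Otherwise $y\in B$ and $\|y-w\|\ge\kappa/2$, so $\gamma(y)^2-\gamma(w)^2\ge\eta$, which again proves it.

The function $\psi(w)=\inf_{y\geqq w}f(y)$ is convex and increasing on $V$. It vanishes on $-K$, satisfies $\psi\le f$, and by the claim $\psi\ge f_0$ on $K$. Hence
$$\Theta_\kappa(w)=\max\{\psi(w),\psi(-w),f_0(w)\}$$
is convex, even and $2$-homogeneous. It equals $\psi$ on $K$, so it is increasing there. Since $f_0\le\Theta_\kappa\le f$, for $w,w'\in B$ we have
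$$\tfrac12\Theta_\kappa(w)+\tfrac12\Theta_\kappa(w')-\Theta_\kappa\Big(\frac{w+w'}2\Big)\ge\eta\,\big(\Delta(w,w')-\kappa\big).$$
For $\|w-w'\|\ge t$ and $\kappa<\omega(t)$, the right side is bounded away from zero. Thus $\Theta=\sum_{j\ge2}2^{-j}\Theta_{1/j}$ is uniformly convex on $B$ and, by homogeneity, on all bounded sets. It lies between positive multiples of $\|\cdot\|^2$, so $\sqrt\Theta$ is the required norm.

(iv) ⇒ (i). Let $\gamma$ be as in (iv), with modulus of convexity $\delta_\gamma$. For $0\ne k\in[0,u]$, monotonicity and uniform convexity give
$$\gamma(u-k)\le\gamma(u-k/2)\le\gamma(u)-\gamma(u)\,\delta_\gamma\big(\gamma(k)/\gamma(u)\big).$$
Since $\gamma(u)\ge\gamma(k)$, the norm $\gamma$ is strongly increasing on $K$ and, for some $c>0$,
$$m_\gamma(\varepsilon)\ge c\,\varepsilon\,\delta_\gamma(c\varepsilon).\tag{4}$$

Now let $K$ be generating. Theorem 2 gives the equivalence of (v) and (iii), and (ii) ⇒ (vi) follows from (3) with $u'=u$.

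(vi) ⇒ (ii). The cone is normal. Otherwise, in (1), the vectors $k_j$ and $u_j-k_j$ would have norm at least $1/2$, while their midpoints tend to zero.

Let $\alpha$ correspond to $\varepsilon/2$ in (vi). Choose $n$ with $4NC_0n^{\beta-1}\le\alpha$, and put $\delta=\min\{1,\alpha,1/(nM)\}$. Fix $u\in K\cap B$. Let $Q$ be the convex hull of all $k$ with $\|k\|\ge\varepsilon$ that lie in some $[0,u']$ with $\|u'-u\|<\delta$. These vectors have norm at most $2N$.

Suppose that some $\bar k\in Q$ has $\|\bar k\|<\delta$. Sample $n$ times, independently, from a convex combination representing $\bar k$. The type inequality shows that some outcome $k_1,\dots,k_n$ satisfies $\|n^{-1}\sum k_l\|<2\alpha$.

Write $k_l\in[0,u_l']$ with $\|u_l'-u\|<\delta$, and choose $z_l\in K$ with $z_l\geqq u_l'-u$ and $\|z_l\|\le M\delta$. All the $k_l/2$ then lie in $[0,\hat u]$, where $\hat u=\frac12(u+\sum z_l)\in K\cap B$. This contradicts (vi).

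So $Q$ has distance at least $\delta$ from $0$, and by normality $Q+K$ has distance at least $\delta/N$. If $Q\neq\emptyset$, separation gives $v_u^*\in B^*$ with $v_u^*\ge\delta/N$ on $Q+K$, whence $v_u^*\in K^*$. If $Q=\emptyset$, take $v_u^*=0$. Thus $\lambda_K(\varepsilon)\ge\delta/N$. $\square$

### 3.3 The role of superreflexivity

The converse concerns the dependence between the moduli as the cone varies.

**Theorem 5.** *A Banach space $V$ is superreflexive if and only if for every function $\theta:(0,1]\to(0,1]$ there is a function $\sigma:(0,1]\to(0,1]$ such that*
$$\lambda_K\ge\theta\quad\Longrightarrow\quad g_K\ge\sigma$$
*for all nonzero closed convex pointed cones $K\subseteq V$.*

*More precisely, suppose that $V$ is not superreflexive and $d\ge2$ is a power of two. Then $V$ contains a finitely generated pointed cone $K_d$ with*
$$\lambda_{K_d}(\varepsilon)\ge10^{-5}\varepsilon^3\ \text{ for all }\varepsilon,\qquad g_{K_d}(1/4)\le1/d.$$

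**Proof.** For superreflexive $V$, apply Theorem 3 and Remark 2. Suppose now that $V$ is not superreflexive.

*The cone.* Put $n=2d^d$. Split $\{1,\dots,n\}$ into $d$ intervals of equal length, split each of these in the same way, and continue for $d$ generations. Let $T$ be the set of intervals in generations $1,\dots,d$. Each is a dyadic interval of even length. Let $\pi_I\in\mathbb R^n$ be the uniform probability vector on an interval $I$. For $\mu\in\mathbb R^n$ write $\mu(I)=\sum_{j\in I}\mu_j$.

Take $x_1,\dots,x_n$ from James's theorem, so that $|\mu(I)|\le4\|\sum\mu_jx_j\|$ for every interval $I$. There is a closed subspace $W$ of finite codimension with $\|x\|\le2\|x+w\|$ for $x\in\operatorname{span}\{x_j\}$ and $w\in W$. (Intersect the kernels of finitely many functionals that norm this span up to a factor $2$.) Choose $(e_I)_{I\in T}$ in $W$ by Dvoretzky's theorem. Writing $(\mu,y)$ for $\sum\mu_jx_j+\sum y_Ie_I$, we have, for every interval $I$,
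$$\max\{|\mu(I)|,\|y\|_2\}\le8\|(\mu,y)\|,\qquad\|(\mu,y)\|\le\|\mu\|_1+\|y\|_2.\tag{5}$$
Also $\|e_I\|\ge1/2$ for $I\in T$. With inequalities and positive and negative parts understood coordinatewise, put
$$K_d=\Big\{(\mu,y):\mu\ge\sum_{I\in T}(y_I)_-\,\pi_I\Big\}.$$
This is the pointed cone generated by the $x_j$, the $e_I$ and the $(\pi_I,0)-e_I$.

*The global modulus.* Consider the tree consisting of $T$ and the root interval $\{1,\dots,n\}$. For a node $J$ that is not a leaf, let $\bar e_J$ be the average of $e_{J'}$ over its $d$ children $J'$. Put
$$w_I=(\pi_I,0)+\sum_{J\supsetneq I}\bar e_J.$$
The sum has at most $d$ terms, with disjoint coefficient vectors of Euclidean norm $d^{-1/2}$. Hence $\|w_I\|\le2$. For the children $I'$ of $I$, we have $e_{I'}\in[0,w_{I'}]$ and
$$w_I=\frac1d\sum_{I'}(w_{I'}-e_{I'}).$$
So the $w_I/2$ form an ascending $1/4$-bush of height $d$ in $B$, and (2) gives $g_{K_d}(1/4)\le1/d$.

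*The local modulus.* Fix $u=(\mu,y)\in K_d\cap B$, and put $\eta=(\varepsilon/28)^2$. Let $S$ be the set of $I\in T$ both of whose halves have $\mu$-mass at least $\eta$. The dyadic intervals of mass at least $\eta$ form a subtree of the binary tree with at most $8/\eta$ leaves. The elements of $S$ are branching nodes of this subtree, so $|S|\le8/\eta$.

Put $a=y_++9\cdot\mathbf 1_S$. Then $\|a\|_\infty\le17$ and $\|a\|_2\le34/\sqrt\eta$. Define
$$\ell(\nu,z)=\langle a,z\rangle+18\sum_j\nu_j.$$
By (5), $\ell$ extends to $V$ with norm at most $416/\sqrt\eta$. On $K_d$ we have $\|z_-\|_1\le\|\nu\|_1$, and therefore
$$\ell(\nu,z)\ge\langle a,z_+\rangle+\|\nu\|_1\ge0.\tag{6}$$

Let $k=(\nu,z)\in[0,u']$, where $u'=(\mu',y')$, $\|u'-u\|<\eta/8$ and $\|k\|\ge\varepsilon$. Put $c=(z-y')_+$. From $u'-k\in K_d$ and $\nu\ge0$ we get $\sum c_I\pi_I\le\mu'$. In particular $\|c\|_1\le9$.

If $I\notin S$, one half of $I$ has $\mu'$-mass at most $2\eta$ by (5), so $c_I\le4\eta$. Hence $\|c\,\mathbf 1_{T\setminus S}\|_2\le6\sqrt\eta$. It follows that $z_+\le a+b$, where $b=|y'-y|+c\,\mathbf 1_{T\setminus S}$ satisfies $\|b\|_2\le7\sqrt\eta=\varepsilon/4$. Thus
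$$\langle a,z_+\rangle\ge\|z_+\|_2\big(\|z_+\|_2-\varepsilon/4\big).$$
By (5), $\varepsilon\le2\|\nu\|_1+\|z_+\|_2$, so $\|\nu\|_1\ge\varepsilon/4$ or $\|z_+\|_2\ge\varepsilon/2$. In either case (6) gives $\ell(k)\ge\varepsilon^2/8$.

Dividing $\ell$ by $416/\sqrt\eta$, and noting that $10^{-5}\varepsilon^3\le\eta/8$, we obtain (3) with $\delta=10^{-5}\varepsilon^3$. $\square$

## 4 Certifying efficiency in particular ordered spaces

We build infinite dimensional examples as $\ell^2$-sums, ordered componentwise.

**Lemma 2.** *If the cones $K_n\subseteq V_n$ satisfy $\inf_n\lambda_{K_n}(\varepsilon)>0$ for every $\varepsilon$, then their $\ell^2$-sum $K$ satisfies $\lambda_K(\varepsilon)>0$ for every $\varepsilon$.*

**Proof.** The cones have a common normality constant $N$. Let $\varepsilon\le1/2$ and $0<\delta<\inf_n\lambda_{K_n}(\varepsilon)$. For $u=(u_n)\in K\cap B$, choose $v_n^*$ as in (3) for $u_n/\|u_n\|$, with $v_n^*=0$ if $u_n=0$. Then $v^*=(\|u_n\|v_n^*)\in K^*\cap B^*$.

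Let $k\in[0,u']$. For each $n$, one of three cases occurs.

- $\|u_n'-u_n\|\ge\delta\|u_n\|$. Then $\|k_n\|\le2N\delta^{-1}\|u_n'-u_n\|$.
- $\|k_n\|<\varepsilon\|u_n\|$.
- Neither holds. Then $\langle v_n^*,k_n\rangle\ge\delta\|u_n\|$ and $\|k_n\|\le2N\|u_n\|$.

Summing squares gives
$$\|k\|^2\le4N^2\delta^{-2}\|u'-u\|^2+\varepsilon^2+4N^2\delta^{-1}\langle v^*,k\rangle.$$
Hence $\lambda_K(2\varepsilon)\ge\delta\varepsilon^2/(2N^2)$. $\square$

### 4.1 Hilbert spaces

In Hilbert spaces, the sufficient condition $K\subseteq K^*$ can be replaced by an exact one.

**Theorem 6.** *Let $K$ be generating in a Hilbert space. The statements of Theorem 4 hold if and only if for every $\varepsilon$ there is $n$ such that no interval $[0,u]$ with $u\in K\cap B$ contains vectors $k_1,\dots,k_n$ satisfying*
$$\|k_i\|\ge\varepsilon,\qquad|\langle k_i,k_j\rangle|\le1/n\quad(i\ne j).$$

**Proof.** Under (vi) the cone is normal, and such vectors would satisfy $\|n^{-1}\sum k_i\|^2\le(N^2+1)/n$. This is impossible for large $n$.

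Conversely, assume the stated condition. If (1) held, every weak cluster point of $(k_j)$ would lie in $K\cap(-K)=\{0\}$. The interval $[0,\sum u_j]$ would then contain a weakly null sequence of unit vectors, hence forbidden families for every $n$. So $K$ is normal.

Let $n$ correspond to $\varepsilon$. Suppose that $k_i\in[0,u]$, $u\in B$, $\|k_i\|\ge\varepsilon$, and that a convex combination satisfies $\|\sum t_ik_i\|<\alpha:=N^{-2}n^{-3}$. By normality, every partial sum has norm at most $N\alpha$. Splitting the indices by the sign of $\langle w,k_i\rangle$ gives
$$\sum_it_i|\langle w,k_i\rangle|\le2N\alpha\|w\|\qquad(w\in V).$$
Take $n$ independent samples $\xi_l$ from this convex combination. Since $\|\xi_l\|\le N$,
$$\mathbb E\sum_{l<l'}|\langle\xi_l,\xi_{l'}\rangle|\le n^2N^2\alpha=1/n.$$
Some outcome is therefore a forbidden family. This contradiction proves (vi). $\square$

*Example 1 (no certifying function).* In $\mathbb R\times\ell^2$, let $K=\{(t,y):t\ge\|y_-\|_2\}$. This cone has nonempty interior and the strictly positive functional $(1,(2^{-i})_{i\ge1})$. It is normal, because $(\tau,z)\in[0,(t,y)]$ implies $\tau\le t$, $\|z_-\|_2\le t$ and $\|z_+\|_2\le\|y\|_2+t$. Nevertheless, $[0,(1,0)]$ contains the orthonormal sequence $(0,e_i)$. By Theorem 6, no scalarization is certifying.

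*Example 2 (no power type).* Let $K$ be the $\ell^2$-sum of the cones
$$K_n=\{(t,y)\in\mathbb R\times\mathbb R^{d_n}:t\ge n\|y_-\|_2\},\qquad d_n=4^n,$$
in Euclidean spaces. It contains the standard positive cone, so it is generating.

For $u=(t,y)\in K_n\cap B$, the functional $\ell=(2,y_+)$ has norm at most $3$. It satisfies $\ell(\tau,z)\ge\tau+\langle y_+,z_+\rangle$ on $K_n$. Let $n\ge16/\varepsilon$ and $k=(\tau,z)\in[0,u']$, where $u'=(t',y')$, $\|u'-u\|<\varepsilon/8$ and $\|k\|\ge\varepsilon$. Then $\|(z-y')_+\|_2\le2/n$, so $z_+\le y_++b$ with $\|b\|_2\le\varepsilon/4$. Also $\varepsilon\le2\tau+\|z_+\|_2$. As in Theorem 5, $\ell(k)\ge\varepsilon^2/8$, and so $\lambda_{K_n}(\varepsilon)\ge\varepsilon^2/24$.

The finitely many remaining cones have bounded bases. By Lemma 2 and Theorem 4, some equivalent uniformly convex norm is increasing on $K$.

In the $n$-th summand, the vectors $k_i=(0,e_i/n)$ lie in $[0,u]$ for $u=(1,0)$. Their average $\bar k$ has norm at most $2^{-n}$. Every $L$-Lipschitz $s\in\mathcal S$ therefore satisfies
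$$m_s(1/n)\le s(u)-s(u-\bar k)\le L2^{-n}.$$
By (4), no equivalent norm that is increasing on $K$ has a modulus of convexity of power type. In particular, no equivalent inner product makes $K\subseteq K^*$.

*Example 3 (only discontinuous certifying functions).* Let $V_n$ be Euclidean with orthonormal basis $w,e_1,\dots,e_n,f_1,\dots,f_n$. Let $K_n$ be generated by the linearly independent vectors $e_i$ and $p_i=w+f_i/n-e_i$. For $k=\sum(a_ie_i+b_ip_i)\in K_n$, put $s_n(k)=\|a\|_2^2+\|b\|_1^2$. Since
$$\|k\|^2=\|b\|_1^2+n^{-2}\|b\|_2^2+\|a-b\|_2^2,$$
we have $\frac13\|k\|^2\le s_n(k)\le3\|k\|^2$.

On the $\ell^2$-sum $K$ put $s=\sum s_n$, and put $s=+\infty$ elsewhere. This function is convex and lower semicontinuous. It satisfies $s(u)\ge s(u-k)+s(k)$ for $k\in[0,u]$. Hence $m_s(\varepsilon)\ge\varepsilon^2/3$, and $s$ is certifying.

However, the points $u_i=(e_i+p_i)/2\in K_n\cap B$ are at mutual distance less than $1/n$. Moreover $e_i/2\in[0,u_i]$, and the average of the $e_i/2$ has norm $1/(2\sqrt n)$. Thus $\lambda_K(1/2)=0$. By Theorem 4, every certifying function is discontinuous, as a function on $V$, at every point of $K$.

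So the discontinuous scalarizations admitted in [3] can be indispensable. The example also shows that the generating hypothesis cannot be removed from the second part of Theorem 4, since (v) holds and (i) fails.

### 4.2 Reflexive spaces

*Example 4.* Repeat the construction of Theorem 5 in $V_d=\ell_1^n\oplus_2\ell_2^T$, taking the unit vectors for $x_j$ and $e_I$. The estimates there use only (5) and $\|e_I\|\ge1/2$, and both hold here.

The $\ell^2$-sum $V$ of these spaces, over the powers of two $d\geq2$, is separable and reflexive. The sum $K$ of the cones $K_d$ contains the standard positive cone, so it is generating. By Lemma 2 it satisfies (ii), and hence (vi), of Theorem 4. Yet $B$ contains ascending $1/4$-bushes of arbitrarily large height. By Theorem 2, no certifying function exists, even a discontinuous one. Superreflexivity in Theorem 4 therefore cannot be weakened to reflexivity.

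## References

[1] C.D. Aliprantis, R. Tourky (2007): *Cones and duality*, Graduate Studies in Mathematics 84, American Mathematical Society, Providence.

[2] G. Birkhoff (1967): *Lattice theory*, third edition, American Mathematical Society, Providence.

[3] R.I. Boţ, S.-M. Grad (2011): *Duality for vector optimization problems via a general scalarization*, Optimization 60(10–11):1269–1290.

[4] R. Deville, G. Godefroy, V. Zizler (1993): *Smoothness and renormings in Banach spaces*, Longman, Harlow.

[5] A. Dvoretzky (1961): *Some results on convex bodies and Banach spaces*, in: Proceedings of the International Symposium on Linear Spaces, Jerusalem, pp. 123–160.

[6] P. Enflo (1972): *Banach spaces which can be given an equivalent uniformly convex norm*, Israel Journal of Mathematics 13:281–288.

[7] T. Figiel (1980): *Uniformly convex norms on Banach lattices*, Studia Mathematica 68:215–247.

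[8] G. Grelier, M. Raja (2021): *On uniformly convex functions*, arXiv:2102.03086.

[9] J. Jahn (2004): *Vector optimization: theory, applications, and extensions*, Springer-Verlag, Berlin.

[10] R.C. James (1972): *Some self-dual properties of normed linear spaces*, in: Symposium on Infinite Dimensional Topology, Annals of Mathematics Studies 69, pp. 159–175.

[11] M.A. Krasnosel'skii (1964): *Positive solutions of operator equations*, Noordhoff, Groningen.

[12] W. Kurc (1992): *Strictly and uniformly monotone Musielak–Orlicz spaces and applications to best approximation*, Journal of Approximation Theory 69:173–187.

[13] G. Lancien (1995): *On uniformly convex and uniformly Kadec–Klee renormings*, Serdica Mathematical Journal 21:1–18.

[14] H.J. Lee (2005): *Monotonicity and complex convexity in Banach lattices*, Journal of Mathematical Analysis and Applications 307:86–101.

[15] E. Miglierina, E. Molho (2002): *Scalarization and stability in vector optimization*, Journal of Optimization Theory and Applications 114(3):657–670.

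[16] G. Pisier (1975): *Martingales with values in uniformly convex spaces*, Israel Journal of Mathematics 20:326–350.

[17] G. Pisier (2016): *Martingales in Banach spaces*, Cambridge University Press, Cambridge.
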